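# Tunable Input-to-State Safety Without Amplitude Bounds: Guarantees from Moving Averages of the Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunable input-to-state safe control barrier functions (TISSf-CBFs) bound the violation of a constraint $h\ge0$ in terms of the peak amplitude of an input disturbance. This paper replaces the peak amplitude by an envelope $\delta(s)$ on the mean of the disturbance over windows of length $s$. The new guarantee improves when the disturbance oscillates quickly, covers unbounded disturbances, and contains the TISSf theorem of Alan et al. We assume that, between any two level sets of $h$, the input matrix and $L_gh$ are bounded and Lipschitz and the nominal closed loop drift is bounded. For a constant tuning $\epsilon$, the classical term $\epsilon\delta^2$ becomes $\epsilon\delta(\epsilon)^2$ with one input and $\int_0^\epsilon\delta(s)^2ds$ with several. Both orders are attained by the TISSf controller in the worst case. With two or more inputs there is an exact threshold. If $\delta$ is square integrable at zero, every such plant can be tuned to an arbitrarily small violation. Otherwise there is such a plant on which no continuous feedback bounds the violation. The results are applied to a truck model with ripple in its actuation.

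## I. Introduction

Safety requirements for control systems are commonly written as the invariance of a set $\{h\ge0\}$, and *control barrier functions* (CBFs) reduce them to a pointwise constraint on the input [1]. The guarantee is only as good as the model. Robust CBFs [2] compensate for a disturbance of known size, while *input-to-state safety* (ISSf) [3], [4] bounds how far a disturbance can push the state out of the set.

Alan, Taylor, He, Orosz and Ames [5] introduced *tunable* ISSf, in which the robustifying gain $1/\epsilon(h)$ depends on the state. For disturbances of amplitude at most $\delta$, their theorem gives an invariant set determined by $\epsilon\delta^2/4$. It has since been sharpened using lower bounds on the gradient of $h$ [6] and made compatible with input constraints [7]. Related work treats unmatched disturbances [8], inverse optimality [9], exact safety through reciprocal terms [10], and budgets on the cumulative disturbance effort [11]. In their deterministic forms, these results measure the disturbance through $\|d(t)\|$. A fast ripple with zero mean is therefore charged as much as a constant offset of the same amplitude.

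For stability, gains with respect to averaged disturbances were obtained by Efimov and Fridman [12]. For equations driven by irregular signals, invariance [13], reflection [14] and one-dimensional penalization [15] have been studied. Tunable safety raises a further difficulty: the gain must grow to reduce the violation, and a larger gain makes the state move faster, which works against averaging.

In this paper we bound the disturbance only through its moving averages. Under the boundedness and Lipschitz conditions stated in Section III, we prove the following.

- Theorem 2 is an explicit safety condition for TISSf controllers. The theorem of [5] is its special case of zero window length.
- Theorem 3 bounds the violation in terms of the tuning. When this bound can be made small, one tuning function serves all multiples of the envelope. Under a compactness condition, a tuning with unbounded gain keeps the interior of the safe set invariant.
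- Theorem 4 shows that the order of the bound is sharp for the TISSf controller with constant tuning. With two or more inputs, it also shows that no continuous feedback can handle a larger class of envelopes on all plants.

Several tools are borrowed. Envelopes and the buffer $\Delta$ below are analogues of arrival curves and backlog in network calculus [16]. The multi-input estimate adapts the arguments of Young and Lyons [17], [18], and the single-input estimate uses the Doss–Sussmann transformation [19]. The multi-input lower bound uses the Lie bracket drift produced by oscillating inputs [20], together with a standard discretization of quasi-concave functions [21].

## II. Background and Motivation

This section recalls the TISSf theorem and gives two examples that motivate its extension.

### A. Tunable Input-to-State Safety

Consider the closed loop system
$$\dot x=f(x)+g(x)\big(k(x)+d(t)\big),\qquad x\in\mathbb R^n,\quad d(t)\in\mathbb R^m, \tag{1}$$
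where $f,g$ are locally Lipschitz, $k$ is continuous and $d$ is locally integrable. Safety statements refer to every absolutely continuous solution, on its interval of existence. Norms are Euclidean or induced.

Let $h$ be continuously differentiable, and write
$$\mathcal C=\{h\ge0\},\qquad b=L_gh,\qquad F=f+gk .$$
Let $\alpha$ be an extended class $\mathcal K_\infty$ function and let $\epsilon$ be a positive tuning function. The TISSf constraint on the controller is
$$L_fh+bk\ \ge\ -\alpha(h)+\frac{\|b\|^2}{\epsilon(h)} . \tag{2}$$
The function $h$ is a *TISSf-CBF* if at every state some input satisfies (2) strictly. Throughout, $k_0$ denotes a continuous nominal controller with $L_fh+bk_0\ge-\alpha(h)$. The *TISSf controller*
$$k=k_0+\frac{b^\top}{\epsilon(h)} \tag{3}$$
then satisfies (2). The main result of [5] can be stated as follows.

**Theorem 1** ([5, Theorem 3]). *Let $h$ be a TISSf-CBF, with $\epsilon$ and $\alpha^{-1}$ continuously differentiable and $\epsilon'\ge0$. Let $k$ be Lipschitz and satisfy (2). If $\|d\|_\infty\le\delta$, then $\{h\ge h^*\}$ is forward invariant, where $h^*$ is the unique solution of*
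$$\alpha(h^*)+\frac{\epsilon(h^*)\delta^2}{4}=0 . \tag{4}$$

### B. Oscillating Disturbances

**Example 1.** The running example of [5] is $\dot x_1=-x_2$, $\dot x_2=u+d$, with $h=x_1-x_2$, $k_0=x_1-2x_2-1$ and $\epsilon(r)=e^{2r-2}$. Under (3),
$$\dot h=1-h+e^{2-2h}-d .$$
For $d=A\sin\Omega t$, the level $h^*$ does not depend on $\Omega$, and it tends to $-\infty$ as $A\to\infty$. Yet the integral of $d$ over any interval has magnitude at most $2A/\Omega$.

Small integrals are not enough in general.

**Example 2.** Take two inputs, identified with one complex input, and a damped version of Brockett's nonholonomic integrator:
$$\dot y=u+d,\qquad \dot z=-z+\operatorname{Im}(\bar y\dot y),\qquad h=z .$$
With $u=0$ and $d=-iAe^{-i\Omega t}$, the path $y=(A/\Omega)e^{-i\Omega t}$ gives $z\to-A^2/\Omega$. If $A=\Omega^{2/3}$ and $\Omega\to\infty$, the integrals of $d$ tend to zero uniformly while the violation tends to infinity.

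## III. Main Result

This section extends Theorem 1 to disturbances described by their averages, and then shows that the extension is sharp. Example 2 indicates that all time scales must be taken into account.

**Definition 1** (Envelope). An *envelope* is a continuous nonincreasing function $\delta:(0,\infty)\to(0,\infty)$ such that $\omega(s)=s\delta(s)$ is nondecreasing and $\omega(0^+)=0$. The class $\mathcal D_\delta$ consists of the locally integrable $d$ with
$$\Big\|\frac1s\int_t^{t+s}d(t')\,dt'\Big\|\le\delta(s)\qquad\text{for all }t\ge0,\ s>0 . \tag{5}$$

A constant envelope gives exactly the disturbances of Theorem 1. The signal $A\sin\Omega t$ has envelope $A\min\{1,2/(\Omega s)\}$. The unbounded signal $t\cos(t^4)$ has envelope $\frac32s^{-1/3}$, as one sees by splitting the integral at $t=s^{-1/3}$ and applying the second mean value theorem beyond that point.

We write $\mathcal S[r_1,r_2]=\{x: r_1\le h(x)\le r_2\}$ and call this set a *strip*.

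**Assumption 1** (on a set $\mathcal S$). On $\mathcal S$, we have $\|g\|\le G$ with $G>0$ and $\|b\|\le B$, and $g,b$ are Lipschitz with constants $\Lambda_g,\Lambda_b$.

This holds on every compact set if $b$ is locally Lipschitz. The vector $b$ may vanish. Define
$$M(\tau)=\int_0^\tau\delta(s)\,ds,\qquad E(\tau)=\begin{cases}\tau\delta(\tau)^2,&m=1,\\[2pt] \int_0^\tau\delta(s)^2ds,&m\ge2.\end{cases} \tag{6}$$
A window length $\tau>0$ is *admissible* if $m=1$, or if $E(\tau)<\infty$ and $8\Lambda_gM(\tau)\le1$. For admissible $\tau$, set
$$\begin{aligned}
&p=\Lambda_b\,\omega(\tau)e^{\Lambda_g\omega(\tau)},\quad q=pG\delta(\tau) &&(m=1),\\
&p=4\Lambda_bM(\tau),\quad q=4\Lambda_bGE(\tau) &&(m\ge2),\\
&\Delta=(B+pG)\sup_{0<s\le\tau}s\big(\delta(s)-\delta(\tau)\big).
\end{aligned} \tag{7}$$
The window belongs to the analysis only. The controller does no averaging.

The following estimate is linear in $\int\|F\|$, and the admissibility of $\tau$ does not involve $F$. These two features allow arbitrarily high gains.

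**Lemma 1.** *Let Assumption 1 hold on $\mathcal S$, let $\tau>0$ be admissible, and let $d\in\mathcal D_\delta$. Let $I$ be a compact interval of length $s\in(0,\tau]$, and let $x:I\to\mathcal S$ solve $\dot x=F(t)+g(x)d$ for some integrable $F$. Then*
$$\int_I b(x)d\,dt\ \ge\ -\int_I\big(\delta(\tau)\|b(x)\|+p\|F\|+q\big)dt-(B+pG)\,s\big(\delta(s)-\delta(\tau)\big). \tag{8}$$

*Proof.* Write $\varphi_Q$ for the mean of a function $\varphi$ over an interval $Q\subseteq I$, and put
$$R_Q[\varphi]=\int_Q\varphi\,(d-d_Q)\,dt,\qquad V=\int_I\|F\|\,dt .$$
We regard $g$ and $b$ as functions of time along $x$. Since $\|d_I\|\le\delta(s)$,
$$\int_Ib\,d_I\,dt\ge-\delta(\tau)\int_I\|b\|\,dt-Bs\big(\delta(s)-\delta(\tau)\big).$$
It therefore suffices to prove
$$|R_I[b]|\le pV+qs+pGs\big(\delta(s)-\delta(\tau)\big). \tag{9}$$

*Case $m\ge2$.* Abbreviate $M=M(\tau)$ and $E=E(\tau)$. Fix $\eta>0$ and define
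$$W(Q)=\int_Q\big(\|F\|+4\Lambda_gGE+\eta\|d\|\big)dt .$$
For a continuous matrix-valued $\varphi$, let $[\varphi]$ be the supremum of
$$\frac{\|\varphi(t)-\varphi(t')\|}{W([t',t])+G\omega(t-t')}$$
over $t'<t$ in $I$. The differential equation gives $[x]\le\max\{1,G/\eta\}<\infty$. Also $[g]\le\Lambda_g[x]$ and $[b]\le\Lambda_b[x]$. We claim that
$$\|R_Q[\varphi]\|\le[\varphi]\big(2M\,W(Q)+GE|Q|\big). \tag{10}$$

If $Q',Q''$ are the two halves of $Q$, then
$$R_Q[\varphi]=R_{Q'}[\varphi]+R_{Q''}[\varphi]+\tfrac{|Q|}{4}(\varphi_{Q'}-\varphi_{Q''})(d_{Q'}-d_{Q''}).$$
The difference $\varphi_{Q''}-\varphi_{Q'}$ is an average of increments of $\varphi$ over time $|Q|/2$. Hence the last term has norm at most
$$[\varphi]\big(W(Q)+G\omega(|Q|/2)\big)\,\omega(|Q|/2).$$
Keep bisecting. The remainder on a piece $P$ equals $\int_P(\varphi-\varphi_P)d\,dt$, so the sum of the remainders tends to zero by uniform continuity of $\varphi$. With $s_j=2^{-j}|Q|$, additivity of $W$ gives
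$$\|R_Q[\varphi]\|\le[\varphi]\sum_{j\ge1}\big(W(Q)\,\omega(s_j)+G\,2^{j-1}\omega(s_j)^2\big).$$
Because $\delta$ is nonincreasing,
$$\omega(s_j)\le2\int_{s_{j+1}}^{s_j}\delta,\qquad 2^{j-1}\omega(s_j)^2\le|Q|\int_{s_{j+1}}^{s_j}\delta^2 .$$
Summing proves (10).

The increment of $x$ over $Q$ is $\int_QF\,dt+\int_Qg\,d_Q\,dt+R_Q[g]$. We have $2\Lambda_gM\le\frac14$ and $\Lambda_gGE|Q|\le\frac14W(Q)$. By (10), the increment therefore has norm at most
$$W(Q)+G\omega(|Q|)+\tfrac12[x]\,W(Q).$$
Thus $[x]\le1+\frac12[x]$, so $[x]\le2$. Apply (10) to $b$ and let $\eta\to0$:
$$|R_I[b]|\le2\Lambda_b\big(2MV+8\Lambda_gMGEs+GEs\big)\le pV+qs .$$

*Case $m=1$.* By Kirszbraun's theorem, extend $g$ and $b$ from $\mathcal S$ to $\mathbb R^n$ with the same Lipschitz constants. Let $\phi_a$ be the flow of the extended $g$. Write $I=[t_0,t_0+s]$ and $\vartheta=(t-t_0)/s$, and put
$$w(t)=\int_{t_0}^t(d-d_I)=(1-\vartheta)\int_{t_0}^td-\vartheta\int_t^{t_0+s}d .$$
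Then $|w|\le\omega(\tau)$, and $w$ vanishes at both ends of $I$. Define
$$\Psi(\xi,a)=\int_0^ab(\phi_{-a'}(\xi))\,da' .$$
By Grönwall's inequality, $\Psi(\cdot,a)$ is $p$-Lipschitz when $|a|\le\omega(\tau)$. The group property of the flow gives
$$\Psi(\phi_e(\xi),a+e)=\Psi(\xi,a)+\int_0^eb(\phi_{a'}(\xi))\,da' .$$

The function $\psi(t)=\Psi(x(t),w(t))$ is absolutely continuous and vanishes at both ends of $I$. For almost every $t$, with $e=w(t+\eta)-w(t)$,
$$x(t+\eta)=\phi_e(x(t))+\eta\big(F(t)+g(x(t))d_I\big)+o(\eta).$$
The two properties of $\Psi$ now yield $|\dot\psi-b\dot w|\le p\|F+gd_I\|$ almost everywhere. Integrating gives $|R_I[b]|\le p\big(V+Gs\delta(s)\big)$, which is (9). ∎

**Theorem 2.** *Let $\delta$ be an envelope, let Assumption 1 hold on $\mathcal S=\mathcal S[r_1,r_2]$, and let $\tau>0$ be admissible with $r_2-r_1>\Delta$. Suppose that one of the following holds.*

*(a) On $\mathcal S$,*
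$$L_fh+bk\ \ge\ \delta(\tau)\|b\|+p\|F\|+q .$$

*(b) On $\mathcal S$, the controller satisfies (2) and $\|F\|\le F_0+G\|b\|/\epsilon(h)$ for a constant $F_0$. Moreover, $\alpha(r)+\Gamma(\epsilon(r))\le0$ for all $r\in[r_1,r_2]$, where*
$$\Gamma(\varepsilon)=\frac{\varepsilon}{4}\Big(\delta(\tau)+\frac{pG}{\varepsilon}\Big)^2+pF_0+q . \tag{11}$$

*Then, for every $d\in\mathcal D_\delta$, every solution of (1) with $h(x(0))\ge r_2$ satisfies $h(x(t))>r_1$ for all $t$.*

*If $\delta$ is bounded, the statement also holds for $\tau=0$, with $\delta(0)=\sup\delta$ and $p=q=\Delta=0$. Assumption 1 and the bound on $\|F\|$ are then not needed.*

*Proof.* Under (b), completing the square gives
$$\begin{aligned}
L_fh+bk-\delta(\tau)\|b\|-p\|F\|-q
&\ge-\alpha(h)+\frac{\|b\|^2}{\epsilon(h)}-\Big(\delta(\tau)+\frac{pG}{\epsilon(h)}\Big)\|b\|-pF_0-q\\
&\ge-\alpha(h)-\Gamma(\epsilon(h))\ \ge\ 0 .
\end{aligned}$$
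So (b) implies (a).

Assume (a), and suppose that $h$ reaches $r_1$. Then there is a compact time interval on which $x\in\mathcal S$ and $h$ passes from $r_2$ to $r_1$. Divide it into windows of length $\tau$, except for a last window that may be shorter. Integrate $\dot h=L_fh+bk+bd$ and use (a) and (8). The net change of $h$ is nonnegative over each full window, and at least $-\Delta$ over the last one. Hence $r_1-r_2\ge-\Delta$, a contradiction.

For $\tau=0$, the Lebesgue differentiation theorem gives $\|d\|\le\delta(0)$ almost everywhere. Then $\dot h\ge0$ almost everywhere on the same interval, which is again a contradiction. ∎

**Remark 1.** For $\tau=0$ we have $\Gamma(\varepsilon)=\varepsilon\delta(0)^2/4$. Taking $r_2=h^*$ and letting $r_1\uparrow h^*$ recovers Theorem 1, with the same constant and no added hypothesis. Condition (a) becomes the robust barrier condition of [2]. Positive windows give additional guarantees for the same controller.

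**Remark 2.** The proof uses no monotonicity or smoothness of $\alpha$ or $\epsilon$. It allows $F$ to depend on time, and it needs the hypotheses only at states that the solution visits. Part (a) also applies to unmatched disturbances: in Assumption 1, in (7) and on the right side of (a), replace $g$ by the disturbance input matrix and $b$ by the corresponding Lie derivative of $h$, and let $m$ count the disturbance channels.

**Example 3.** In Example 1 we have $B=1$ and $p=q=0$. Choose $\tau$ with $\delta(\tau)\le1$. Then (a) holds on $\mathcal S[0,1]$ and $\Delta<2A/\Omega$. If $\Omega\ge2A$, solutions starting in $\{h\ge1\}$ never leave $\mathcal C$, however large $A$ is.

More generally, take the envelope $A\min\{1,T/s\}$ with $T<1$, and let $\tau=1$. Then
$$\delta(1)=AT,\qquad M(1)=AT\big(1+\log(1/T)\big),\qquad E(1)\le2A^2T .$$
Fix $A$, a continuous tuning function and a controller satisfying (2). If Assumption 1 holds and $F$ is bounded on $\mathcal S[-1,0]$, then $\Gamma$ and $\Delta$ tend to zero with $T$. The certified violation therefore tends to zero, while the level $h^*$ of Theorem 1 does not move.

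We turn to the choice of the tuning function. For the controller (3), any bound on $\|f+gk_0\|$ can serve as $F_0$, so $F_0$ does not depend on $\epsilon$.

**Assumption 2.** On every strip, Assumption 1 holds and $f+gk_0$ is bounded.

This is automatic if the strips are compact and $b$ is locally Lipschitz.

**Theorem 3.** *Let Assumption 2 hold, let $\delta$ be an envelope, and use the controller (3).*

*(i) There are $c,E_0>0$ such that, for every constant $\epsilon\le1$ with $E(\epsilon)\le E_0$, every $d\in\mathcal D_\delta$ and every $x(0)\in\mathcal C$,*
$$h(x(t))>\alpha^{-1}\big(-cE(\epsilon)\big)-cE(\epsilon)\qquad\text{for all }t .$$
*The constants depend only on $\alpha$, on $\delta(1)$ and on the bounds of Assumption 2 for $\mathcal S[-1,0]$.*

*Suppose in addition that $\liminf_{\tau\to0}E(\tau)=0$.*

*(ii) For every $\gamma\in\mathcal K_\infty$ and $\sigma_0>0$, there is one smooth nondecreasing $\epsilon:\mathbb R\to(0,\infty)$ such that $h(x(t))>-\gamma(\sigma)$ for all $t$, whenever $x(0)\in\mathcal C$, $\sigma\ge\sigma_0$ and $d\in\mathcal D_{\sigma\delta}$. It may be chosen arbitrarily large on $[0,\infty)$.*

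*(iii) If $h$ is a TISSf-CBF and $\mathcal S[0,1]$ is compact, there is one smooth nondecreasing $\epsilon:(0,\infty)\to(0,\infty)$ such that $\inf_th(x(t))>0$ whenever $h(x(0))>0$ and $d\in\mathcal D_{\sigma\delta}$ for some $\sigma>0$. Here the controller is defined on $\{h>0\}$, and its gain may be unbounded as $h\to0$.*

*Proof.* Fix a strip. Let $\tau\le1$ be such that $E=E(\tau)$ satisfies $E\le1$ and $8\Lambda_gE\le\delta(1)$. From $\tau\delta(1)^2\le\tau\delta(\tau)^2\le E$ we get
$$\omega(\tau)\le\sqrt{\tau E}\le E/\delta(1).$$
For $m\ge2$, the Cauchy–Schwarz inequality also gives $M(\tau)\le\sqrt{\tau E}$. Hence $\tau$ is admissible, and for every $m$ we have $p\le4\Lambda_b\sqrt{\tau E}$ and $q\le4\Lambda_bGE$. Matching the tuning to the window gives
$$\Gamma(\tau)\le\Big(\frac{(1+4\Lambda_bG)^2}{4}+\frac{4\Lambda_bF_0}{\delta(1)}+4\Lambda_bG\Big)E,\qquad \Delta\le\frac{B+4\Lambda_bG}{\delta(1)}\,E . \tag{12}$$

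(i) Let $c$ exceed both coefficients in (12) for the strip $\mathcal S[-1,0]$. Apply Theorem 2(b) with $\tau=\epsilon$, $r_2=\alpha^{-1}(-cE)$ and $r_1=r_2-cE$. For small $E_0$, the conditions on $E$ above hold and $r_1\ge-1$.

For the other two parts, note that replacing $\delta$ by $\sigma\delta$ multiplies $E$ by $\sigma^2$. Thus (12) and Theorem 2 imply the following.

(∗) Given $\sigma>0$ and a nondegenerate compact interval $J$ with $\max_J\alpha<0$, there are arbitrarily small $\varepsilon>0$ with this property: if $\epsilon\equiv\varepsilon$ on $J$, then no $d\in\mathcal D_{\sigma\delta}$ can drive $h$ downward across $J$.

(ii) Put $\sigma_j=\sigma_0+j$ for $j\ge0$, and $\sigma_{-1}=0$. Choose nondegenerate compact intervals $J_j\subset(-\gamma(\sigma_j),-\gamma(\sigma_{j-1}))$. Use (∗) with $J_j$ and $\sigma_{j+1}$ to choose a decreasing sequence $\varepsilon_j$. Let $\epsilon$ be any smooth nondecreasing function equal to $\varepsilon_j$ on each $J_j$. If $\sigma_j\le\sigma\le\sigma_{j+1}$, then
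$$h(x(t))>\min J_j>-\gamma(\sigma_j)\ge-\gamma(\sigma).$$

(iii) Let $k_1=k_0+b^\top$. On $\{h=0\}$, the function $L_fh+bk_1$ is positive. Indeed, it is at least $\|b\|^2$, and where $b=0$ it is positive by the strict TISSf-CBF inequality. By compactness it is at least some $\mu>0$ on a strip $\mathcal S[0,r_0]$ with $r_0>0$.

By Remark 2, (∗) applies on this strip with $k_1$ in place of $k_0$ and the constant $-\mu$ in place of $\alpha$. Choose disjoint intervals $J_j\subset(0,r_0)$, $j\ge1$, decreasing to $0$. Choose decreasing values $\varepsilon_j$ by (∗) with $\sigma=j$. Let $\epsilon$ be smooth and nondecreasing with $1/\epsilon=1+1/\varepsilon_j$ on $J_j$, so that (3) equals $k_1+b^\top/\varepsilon_j$ there. Given $x(0)$ and $\sigma$, take $j\ge\sigma$ with $\max J_j\le h(x(0))$. Then $h(x(t))>\min J_j>0$. ∎

The next result shows that $E$ is the right quantity, including its different forms for one input and for several.

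**Theorem 4.** *For each $m\ge1$ and $\mu\in(0,1]$ there is a plant with a TISSf-CBF $h$, with $\alpha(r)=r$ and $k_0=0$, that satisfies Assumption 2 with bounds independent of $\mu$. For every envelope $\delta$, this plant has the following properties.*

*(i) Let $\epsilon$ be a constant with $\omega(\epsilon)\le1$ and $E(\epsilon)<\infty$. Under (3), some $x(0)\in\mathcal C$ and some bounded $d\in\mathcal D_\delta$ give*
$$\inf_th(x(t))\le\mu-E(\epsilon)/3200 .$$

*(ii) Let $m\ge2$ and $\int_0^1\delta^2=\infty$. For every continuous feedback $k$ and all $z_0\ge0$ and $R,T>0$, some bounded $d\in\mathcal D_\delta$ drives a solution from $h=z_0$ to $h=-R$ within time $T$.*

*Proof.* The state is $(y,\nu,z)\in\mathbb R^m\times\mathbb R\times\mathbb R$, and the plant is
$$\dot y=u+d,\qquad\dot\nu=0,\qquad\dot z=\mu-z+b(y,\nu)(u+d),\qquad h=z . \tag{13}$$
The row vector $b$, chosen below, is bounded and globally Lipschitz, so Assumption 2 holds. Since $L_fh=\mu-h>-h$, the function $h$ is a TISSf-CBF.

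We prescribe a path $y(t)$ and realize it with $d=\dot y-k(x)$. Then $\dot z=\mu-z+b\dot y$. If $b\dot y$ is bounded with long-time mean $-P$, then $z$ is bounded with long-time mean $\mu-P$. For (i) it therefore suffices to achieve $P\ge E(\epsilon)/3200$ with a bounded $d\in\mathcal D_\delta$.

*Step 1: part (i) for $m=1$.* Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Set
$$b(y,\nu)=\sum_{j\ge1}\chi(\nu-j)\,2^{-j}\big(\cos(2^jy)-\tfrac12\big).$$
Choose $\nu=j$ so that $\rho=2^{-j}$ lies in $(\omega(\epsilon)/20,\ \omega(\epsilon)/10]$. Starting from $y=0$, alternate between two phases:

- Rest for time $6\pi\epsilon$. Here $d=-\rho/(2\epsilon)$, with integral $-3\pi\rho$.
- Advance at speed $\rho/\epsilon$ for time $2\pi\epsilon$. Here $d=(\rho/\epsilon)\big(\frac32-\cos(y/\rho)\big)>0$, with integral $3\pi\rho$.

Over any window of length $s$,
$$\Big|\int d\,\Big|\le\min\Big\{\frac{5\rho s}{2\epsilon},\,3\pi\rho\Big\}\le\omega(\epsilon)\min\{s/\epsilon,1\}\le\omega(s),$$
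so $d\in\mathcal D_\delta$. Over each period $8\pi\epsilon$ we have $\int b\,dy=-\pi\rho^2$. Hence $P=\rho^2/(8\epsilon)\ge E(\epsilon)/3200$.

*Step 2: choice of scales for $m\ge2$.* Fix $s_0$ with $\omega(s_0)\le1$. Given $s_j$, let $s_{j+1}$ be the largest $s$ such that
$$\omega(s)\le\tfrac12\omega(s_j)\quad\text{and}\quad\delta(s)\ge2\delta(s_j).$$
If there is no such $s$, stop; in that case $\delta<2\delta(s_j)$ everywhere. Otherwise $s_{j+1}\le s_j/4$, and one of the two inequalities is an equality at $s_{j+1}$.

Summing geometric series separately over $s_j\le s$ and $s_j>s$ gives
$$\sum_j\omega(s_j)\min\{s/s_j,1\}\le4\omega(s)\qquad\text{for all }s>0 . \tag{14}$$

Put $e_j=s_j\delta(s_j)^2$. If $\delta(s_{j+1})=2\delta(s_j)$, then $\int_{s_{j+1}}^{s_j}\delta^2\le4e_j$. If $\omega(s_{j+1})=\omega(s_j)/2$, the same integral is at most $\omega(s_j)^2/s_{j+1}=4e_{j+1}$. If the sequence stops at $s_j$, then $\int_0^{s_j}\delta^2\le4e_j$. Each $e_j$ is used at most twice, so
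$$E(s_0)\le8\sum_je_j . \tag{15}$$

*Step 3: the path.* Take
$$b=\frac{(-y_2,y_1,0,\dots,0)}{\max\{1,\ |y_1+iy_2|\}} .$$
Keep $\nu$ and $y_3,\dots,y_m$ at zero, and identify $y$ with $y_1+iy_2$. For $|y|\le1$ we have $b^\top=iy$ and $b\dot y=\operatorname{Im}(\bar y\dot y)$. With $a_j=\omega(s_j)/16$, define
$$Y(t)=\sum_{j\le N}a_je^{-it/s_j},\qquad P_N=\sum_{j\le N}\frac{a_j^2}{s_j}.$$
Then $|Y|\le\sum a_j\le\frac18$, and (15) gives $\sup_NP_N\ge E(s_0)/2048$.

For both $y=Y$ and $y=Y-Y(0)$,
$$\int_0^tb\dot y\,dt'=-P_Nt+\theta(t),\qquad\theta(0)=0,\quad|\theta|\le1 . \tag{16}$$
Indeed, the diagonal terms give $-P_Nt$. Distinct frequencies differ by a factor of at least $4$, so the $(j,l)$ cross term has integral at most $\frac83a_ja_l$ in modulus. These terms total at most $\frac1{24}$, and the shift by $Y(0)$ adds at most $\frac1{32}$.

*Step 4: part (i) for $m\ge2$.* Take $s_0=\epsilon$ and $y=Y$. Then
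$$d=-i\sum_{j\le N}a_j\Big(\frac1{s_j}+\frac1\epsilon\Big)e^{-it/s_j}.$$
Its integral over a window of length $s$ has modulus at most $4\sum_ja_j\min\{s/s_j,1\}$, which is at most $\omega(s)$ by (14). It remains to choose $N$ with $P_N\ge E(\epsilon)/3200$.

*Step 5: part (ii).* Now $P_N\to\infty$ and $\delta(0^+)=\infty$. Take $y=Y-Y(0)$ and $z(0)=z_0$. Variation of constants, (16) and integration by parts give
$$z(t)\le z_0+3-P_N(1-e^{-t}).$$
Let $U$ be the maximum of $\|k\|$ on the compact set
$$\{\|y\|\le1,\ \nu=0,\ -R\le z\le z_0+3\}.$$
Choose $T'\in(0,T]$ with $\delta(T')\ge2U$. Then choose $N$ so large that $z$ first reaches $-R$ at a time $t_1\le T'$.

Set $d=\dot y-k(x)$ on $[0,t_1]$ and $d=0$ afterwards. On a subinterval of $[0,t_1]$ of length $s$, (14) gives
$$\Big\|\int d\,\Big\|\le2\sum_ja_j\min\{s/s_j,1\}+Us\le\tfrac12\omega(s)+\tfrac12s\delta(T')\le\omega(s).$$
Since $\omega$ is nondecreasing, $d\in\mathcal D_\delta$. ∎

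For $m\ge2$, the condition $\liminf_{\tau\to0}E(\tau)=0$ is the same as $\int_0^1\delta^2<\infty$. Theorems 3(i) and 4(ii) therefore give an exact threshold.

**Corollary 1.** *For $m\ge2$ and an envelope $\delta$, the following are equivalent. The plants considered are those with a TISSf-CBF and a nominal controller satisfying Assumption 2, and solutions start in $\mathcal C$.*

1. *$\int_0^1\delta(s)^2ds<\infty$.*
2. *On every plant, the controller (3) can be tuned to make the violation arbitrarily small, uniformly over $\mathcal D_\delta$.*
3. *On every plant, some continuous feedback keeps $h$ bounded below, uniformly over $\mathcal D_\delta$.*

**Example 4.** Let $\delta(s)=s^{\beta-1}$ with $0<\beta\le1$, so that the primitive of $d$ is $\beta$-Hölder, and let $\alpha(r)=r$. The parameter $\mu$ in Theorem 4 may be taken arbitrarily small without changing the constants of Theorem 3(i). For $\beta>\frac12$, the worst violation under (3), over plants with those bounds, is therefore of exact order $\epsilon^{2\beta-1}$ as $\epsilon\to0$. Theorem 1 corresponds to $\beta=1$.

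For $\beta\le\frac12$ and $m\ge2$, no continuous feedback protects the plant (13). For $\beta<\frac12$ and $m=1$, the worst violation on (13) under (3) tends to infinity as the constant gain $1/\epsilon$ is raised.

**Remark 3.** For $m=1$, the lower bound concerns only the controller (3) with constant tuning. We do not determine the best violation over all single-input feedbacks. If $m=1$, Assumption 2 holds and $|b|$ is bounded away from zero on a strip, then every envelope can be handled on that strip. Choose $\tau$ so that $2pG\le\inf|b|$ and $\Delta<r_2-r_1$. Condition (a) then holds under (3) for all small constant $\epsilon$.

## IV. Safety of Automated Trucks Under Actuation Ripple

We apply Theorem 2 to the connected truck model of [5], in SI units:
$$\dot D=v_L-v,\qquad\dot v=u+d,\qquad\dot v_L=a_L(t).$$
Here $D$ is the headway, and $v,v_L$ are the speeds of the truck and of the lead vehicle. The barrier is $h=D-\hat h$, where
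$$\hat h=2+1.1v+0.6v_L+0.03\,(v^2-vv_L-v_L^2).$$
The statements below hold as long as $v,v_L\in[0,20]$ and $a_L\in[-10,3]$, the ranges used in [5]. We do not impose input limits. On these ranges $\hat h\ge2$, so $h>-2$ excludes a collision. Moreover,
$$b=-(1.1+0.06v-0.03v_L)\in[-2.3,-0.5],$$
and we may take $G=1$, $B=2.3$, $\Lambda_g=0$ and $\Lambda_b=0.0671$.

The cruise controller of [5] is $k_{\rm c}=0.7(V(D)-v)+0.75(v_L-v)$, with a range policy $V(D)\in[0,20]$. Thus $|k_{\rm c}|\le29$. To enforce the nominal barrier inequality with $\alpha(r)=r$, we use
$$k_0=\min\{k_{\rm c},\ (L_fh+h)/|b|\}.$$
For $h\in[-2,0]$ we have $L_fh+h\ge v_L-v-14$. Also $|b|\ge1.1$ when $v\ge v_L$. It follows that $|k_0|\le31$, so $F_0=39$ is valid. We apply (3) with $\epsilon(r)=1.5e^{r/10}$.

Suppose that $d$ is the sum of two terms. The first has magnitude at most $0.5$ and represents drag and road grade. The second is a ripple of magnitude at most $4$ with zero mean over each cycle of length $0.02$, as produced by on–off actuation. These values are illustrative. They give the envelope
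$$\delta(s)=0.5+4\min\{1,\ 0.02/s\}.$$

With the peak amplitude $4.5$, equation (4) gives $h^*\approx-4.73$, which does not exclude a collision. Using the bounds on $|b|$, in the manner of [6], does not change this level. The worst value $|b|=4.5\,\epsilon(h^*)/2\approx2.1$ lies within those bounds.

Now apply Theorem 2(b) and Remark 2 with $\tau=0.1$ and $[r_1,r_2]=[-1.15,-1]$. We have $\delta(\tau)=1.3$, $p<0.0088$ and $q<0.012$, and $1.33<\epsilon(r)<1.36$ on this interval. Hence
$$\Gamma(\epsilon(r))<0.59+0.35+0.012<1,\qquad\Delta<2.31\cdot0.064<0.15 .$$
Every solution starting in $\mathcal C$ therefore satisfies $h>-1.15$. With the same controller, the headway is now certified to stay above $0.85$ m.

## V. Conclusion

We extended the TISSf theorem from bounded disturbances to disturbances with bounded moving averages, under boundedness and Lipschitz conditions between level sets of the barrier. For constant tuning, the worst-case violation is governed by $\epsilon\delta(\epsilon)^2$ with one input and by $\int_0^\epsilon\delta^2$ with several. With several inputs, square integrability of the envelope at zero is exactly the condition under which every such plant can be protected by continuous feedback. Input limits, and the best violation over all single-input feedbacks, remain to be studied.

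## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[2] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, vol. 96, 2018.

[3] M. Z. Romdlony and B. Jayawardhana, "On the new notion of input-to-state safety," *IEEE Conf. Decision and Control*, 2016.

[4] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[5] A. Alan, A. J. Taylor, C. R. He, G. Orosz, and A. D. Ames, "Safe controller synthesis with tunable input-to-state safe control barrier functions," *IEEE Control Syst. Lett.*, vol. 6, 2022; arXiv:2103.08041.

[6] A. Alan, T. G. Molnar, A. D. Ames, and G. Orosz, "Parameterized barrier functions to guarantee safety under uncertainty," arXiv:2303.11385, 2023.

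[7] M. Li, J. Chen, and D. V. Dimarogonas, "Tunable input-to-state safety with input constraints," arXiv:2603.07736, 2026.

[8] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[9] M. Krstic, "Inverse optimal safety filters," arXiv:2112.08225, 2021.

[10] "Enhancing robustness of control barrier function: A reciprocal resistance-based approach," arXiv:2507.18888, 2025.

[11] O. So, E. Yu, and C. Fan, "LEAP-CBF: A safety filter for uncertain systems with least-effort adversarial potentials," arXiv:2609.28364, 2026.

[12] D. Efimov and E. Fridman, "On ISS with respect to average value of disturbances: A time-delay approach," HAL preprint hal-04309870.

[13] L. Coutin and N. Marie, "Invariance for rough differential equations," arXiv:1601.03535, 2016.

[14] S. Aida, "Reflected rough differential equations," arXiv:1311.6104, 2013.

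[15] A. Richard, E. Tanré, and S. Torres, "Penalisation techniques for one-dimensional reflected rough differential equations," *Bernoulli*, vol. 26, 2020.

[16] R. L. Cruz, "A calculus for network delay, Part I," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[17] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[18] T. Lyons, "Differential equations driven by rough signals (I): An extension of an inequality of L. C. Young," *Math. Res. Lett.*, vol. 1, 1994.

[19] H. J. Sussmann, "On the gap between deterministic and stochastic ordinary differential equations," *Ann. Probab.*, vol. 6, 1978.

[20] J. Kurzweil and J. Jarník, "Limit processes in ordinary differential equations," *Z. Angew. Math. Phys.*, vol. 38, 1987.

[21] Yu. A. Brudnyi and N. Ya. Krugljak, *Interpolation Functors and Interpolation Spaces*, vol. I. North-Holland, 1991.
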